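# Computation of the Kullback-Leibler Divergence for Probabilistic Grammars and Automata of Bounded Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nederhof and Satta showed that the Kullback-Leibler divergence between a linear, non-ambiguous probabilistic context-free grammar and a deterministic probabilistic finite automaton can be approximated in time polynomial in the input size and the number of bits of precision. We obtain the same bound for automata with at most $k$ accepting runs per string, for every fixed $k$. The algorithm also accepts non-linear grammars, at a cost polynomial in the expected number of branchings in a derivation. This cost can be avoided for $k=1$, and cannot be avoided for $k=2$ unless $\mathrm{FP}=\#\mathrm{P}$. As a consequence, the entropy of a $k$-ambiguous probabilistic automaton can be approximated to any number of bits in polynomial time.

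*Key words:* Probabilistic Context-Free Grammars, Probabilistic Finite Automata, Bounded Ambiguity, Entropy, Kullback-Leibler Divergence

## 1 Introduction

When a probabilistic context-free grammar (PCFG) is replaced by a probabilistic finite automaton (PFA), the loss is usually measured by the Kullback-Leibler (KL) divergence. The automata of interest are often ambiguous. Interpolating two deterministic models already gives two runs per string, and the result need not have any non-ambiguous representation. For instance, a mixture of two distinct geometric distributions on $a^*$ is strictly log-convex, whereas pumping a loop of a non-ambiguous PFA produces a geometric progression of probabilities.

The known algorithms with high precision exclude such automata. Carrasco [5] treated pairs of deterministic PFAs, and Cortes, Mohri, Rastogi and Riley [8] treated pairs of non-ambiguous PFAs. Nederhof and Satta [14, Theorem 10] gave a polynomial time algorithm for a linear, non-ambiguous PCFG and a deterministic PFA whose language contains that of the grammar. For non-linear grammars their method needs the partition function of an intersection grammar. Etessami, Stewart and Yannakakis [10] later approximated this function in polynomial time, for deterministic automata and grammars of bounded critical depth.

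These methods for the divergence all rely on the fact that the logarithm of the probability of a string is a sum over the transitions of one run. With several runs it becomes the logarithm of a sum. For PFAs with at most $k$ runs per string, Allauzen, Mohri and Rastogi [1, Theorem 7] approximate the entropy within an additive error of $\log k$. Recent approximation schemes for mixtures of Markov chains [11] concern total variation distance, and take time polynomial in the inverse of the error. Nederhof and Satta conjectured that determinism cannot simply be dropped, and for unrestricted PFAs the problem is indeed PSPACE-hard [8].

In this paper we show that determinism can be replaced by any fixed bound $k$ on the ambiguity. Our main result, Theorem 10, computes the divergence within $2^{-b}$ in time polynomial in the input size, in $b$, and in a quantity $\mathrm{br}(\mathcal G)$ that is zero for linear grammars. No bound on the expected length of strings is needed, and language inclusion is decided rather than assumed. To our knowledge this is new already for $k=2$ and a right-linear grammar. For $k=1$ we remove the dependence on $\mathrm{br}(\mathcal G)$ by adapting the use of Newton's method in [9,10]. We also show that the problem becomes #P-hard if $k=2$ and branching is unrestricted, or if the grammar is linear with two derivations per string.

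The paper proceeds as follows. Section 2 fixes notation and proves a tail bound. Section 3 expresses a power of the probability of a string through tuples of runs with complex weights. Section 4 studies the resulting partition functions, and Section 5 supplies a method for integrating them. Section 6 derives the main theorem and the lower bounds, and Section 7 lists some remaining questions.

## 2 Preliminaries

We follow the notation of [14]. Let $\mathcal G=(\Sigma,N,S,R,p_G)$ be a PCFG, and let $\mathcal M=(\Sigma,Q,I,F,T,p_I,p_F,p_M)$ be a PFA without $\varepsilon$-transitions. Probabilities are positive rationals written in binary. As in [14, Section 6], all models are *proper* and *consistent*: the probabilities of the alternatives at each choice sum to 1, and so do the probabilities of all strings. We delete unreachable nonterminals and states. Derivations from every nonterminal then terminate with probability 1, and every state can reach a final state.

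For a complete derivation $d$, we write $y(d)$ for its yield and $|d|$ for its number of rule occurrences. Expectation over derivations from $A$ is written $E_A$, and $E=E_S$. The notation $E[X;\mathcal E]$ restricts the expectation to the event $\mathcal E$.

A *run* on $w$ is a path of $\mathcal M$ that reads $w$ from an initial to a final state. Its probability $p(c)$ includes the initial and final probabilities, and $p_M(w)$ is the sum of $p(c)$ over the runs $c$ on $w$. The PFA is *$k$-ambiguous* if no string has more than $k$ runs. Since every state is useful, at most $k$ paths then read a given string between two given states.

We write $\log$ for the binary logarithm. The cross-entropy and the KL divergence are

$$H(p_G\|p_M)=-\sum_w p_G(w)\log p_M(w),\qquad KL(p_G\|p_M)=\sum_w p_G(w)\log\frac{p_G(w)}{p_M(w)}.$$

To *approximate a number to $b$ bits* is to output a rational within $2^{-b}$ of it. Algorithms are deterministic, and time is counted in bit operations. The integer $k$ is fixed, and polynomial bounds may depend on it. We let $n$ be the length of the encoding of $\mathcal G$ and $\mathcal M$. Thus each input probability is at least $2^{-n}$, and each right-hand side has at most $n$ symbols.

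A rule with $r$ nonterminals in its right-hand side has $\max(r-1,0)$ *branchings*. Let $\mathrm{br}(d)$ be the total number of branchings in $d$, and define

$$\mathrm{br}(\mathcal G)=\max_{A\in N}E_A\,\mathrm{br}(d).$$

The grammar is linear exactly when $\mathrm{br}(\mathcal G)=0$. We assume that right-hand sides have at most two nonterminals. Splitting longer rules by means of new rules of probability 1 achieves this. It preserves derivations and their probabilities, and raises $\mathrm{br}(\mathcal G)$ to at most $n(\mathrm{br}(\mathcal G)+1)$.

Let $W_{AB}$ be the expected number of occurrences of $B$ in the right-hand side of a rule for $A$. The vector of the values $E_A|d|$ is $\sum_m W^m\mathbf 1$. It is finite if and only if $\mathrm{Id}-W$ has a non-negative inverse, which can be tested in polynomial time. Put

$$\lambda=\Big\lceil\max_A E_A|d|\Big\rceil,\qquad \beta=\lceil \mathrm{br}(\mathcal G)\rceil+1 .$$

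If $\lambda<\infty$, the inverse gives the expected number of occurrences of each rule exactly. It therefore gives $\lambda$ and $\beta$, and $\lambda\le 2^{\mathrm{poly}(n)}$ by Cramer's rule. As shown in [14, Eq. (47)], these expectations also let us approximate the derivational entropy $H_d(p_G)=-E\log p_G(d)$ in polynomial time.

**Lemma 1** *If $\lambda<\infty$, then for every $A\in N$,*

$$E_A\,e^{|d|/(24\lambda^2)}\le2\qquad\text{and}\qquad E_A\,e^{\mathrm{br}(d)/(24\beta^2)}\le 2 .$$

Proof. Each of $|d|$ and $\mathrm{br}(d)$ counts the occurrences of rules from a set that includes all rules with two nonterminals. Let $\kappa(d)$ be such a count, with $m_A=E_A\kappa\le m$ for all $A$ and $m\ge1$. Put $\theta=1/(12m^2)$. We show by induction on $h$ that

$$E_A[(1+\theta)^{\kappa};\ d\text{ has height at most }h]\le1+2\theta m_A .$$

Condition on the first rule, and let $\sigma\le 2m$ be the sum of $m_B$ over the nonterminal occurrences $B$ in its right-hand side. An uncounted rule has at most one nonterminal, and contributes at most $1+2\theta\sigma$. A counted rule contributes at most

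$$(1+\theta)(1+2\theta\sigma+4\theta^2m^2)\le1+\theta+2\theta\sigma+12m^2\theta^2=1+2\theta(1+\sigma).$$

Averaging over the rules completes the induction. Now let $h\to\infty$, and use $e^{\theta/2}\le1+\theta$ and $1+2\theta m\le2$. ∎

## 3 Weighted self-intersection

In this section $\mathcal M$ is $k$-ambiguous. We intersect $\mathcal M$ with itself in order to enumerate tuples of distinct runs. Such products, combined with counting, go back to Stearns and Hunt [16]; see also [2]. Here we equip them with complex weights.

Fix $1\le j\le k$ and $z\in\mathbb C^j$. We define a weighted automaton with states $(q_1,\dots,q_j,\sim)$. The equivalence relation $\sim$ on $\{1,\dots,j\}$ records which of the $j$ paths have coincided so far.

- A state is initial if all $q_h\in I$, and $h\sim h'$ holds exactly when $q_h=q_{h'}$. Its initial weight is $\prod_h p_I(q_h)^{-z_h}$.
- Transitions $q_h\overset{a}{\mapsto}q'_h$, for $1\le h\le j$, give a transition on $a$ to $(q'_1,\dots,q'_j,\sim')$. Here $h\sim'h'$ means that $h\sim h'$ and $q'_h=q'_{h'}$. The weight is $\prod_h p_M(q_h\overset{a}{\mapsto}q'_h)^{-z_h}$.
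- A state is final if all $q_h\in F$ and $\sim$ is equality. Its final weight is $\prod_h p_F(q_h)^{-z_h}$.

The number of states is polynomial in $n$. Let $u_z$ and $v_z$ be the vectors of initial and final weights, and let $\mu_z(w)$ be the product of the transition matrices along $w$. Writing $\mathcal C_j(w)$ for the set of $j$-tuples of pairwise distinct runs on $w$, we have

$$u_z\,\mu_z(w)\,v_z=\sum_{(c_1,\dots,c_j)\in\mathcal C_j(w)}\ \prod_{h=1}^j p(c_h)^{-z_h}.\tag{1}$$

Let $\Pi_s$ be the set of $z$ whose coordinates have non-negative real parts summing to $s$. An entry of $\mu_z(w)$ is a sum over at most $k^j$ tuples of paths. Hence

$$\text{every entry of }\mu_z(w)\text{ has modulus at most }k^ke^{sn|w|}\qquad(z\in\Pi_s).\tag{2}$$

Since the number of runs varies with the string, we use inclusion-exclusion. For $w\in L(\mathcal M)$ and $s\ge0$,

$$p_M(w)^{-s}=\sum_{1\le r\le j\le k}\frac{(-1)^{j-r}}{r!\,(j-r)!}\sum_{(c_1,\dots,c_j)\in\mathcal C_j(w)}\big(p(c_1)+\dots+p(c_r)\big)^{-s}.\tag{3}$$

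Indeed, the right side sums $(-1)^{|C'\setminus C|}\big(\sum_{c\in C}p(c)\big)^{-s}$ over all pairs $\emptyset\ne C\subseteq C'$ of sets of runs on $w$. For fixed $C$ the signs cancel unless $C$ contains every run. For $w\notin L(\mathcal M)$ the right side is 0.

The case $s=0$ yields an inclusion test. It uses the computation of linear spans along a grammar, familiar from [13].

**Lemma 2** *Whether $L(\mathcal G)\subseteq L(\mathcal M)$ can be decided in time polynomial in $n$.*

Proof. Let $\hat\mu(w)$ be block diagonal, with the blocks $\mu_0(w)$ for $j=1,\dots,k$ and one further block equal to the scalar 1. By (1) and (3), there is an explicit linear functional that vanishes at $\hat\mu(w)$ exactly when $w\in L(\mathcal M)$. It suffices to test it on a basis of the span of $\{\hat\mu(w)\mid w\in L(\mathcal G)\}$.

Keep a list of matrices for each nonterminal, initially empty. For each rule $A\to\alpha$, form all products obtained by replacing each terminal $a$ in $\alpha$ by $\hat\mu(a)$ and each nonterminal by a member of its list. Add a product to the list of $A$ if it is linearly independent of that list, and repeat until nothing changes. There are polynomially many additions. Every listed matrix is $\hat\mu(w)$ for some $w$ derived from its nonterminal, so by (2) its entries are integers between 0 and $k^k$. By multilinearity and induction on derivations, the final list of $S$ is the required basis. ∎

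For $s>0$ we turn the sums in (3) into products by the classical Mellin-Barnes formula. Fix $r\le j$. For $t\in\mathbb R^{r-1}$, put $t_r=-(t_1+\dots+t_{r-1})$ and

$$z(t)=(s/r+\mathrm it_1,\ \dots,\ s/r+\mathrm it_r,\ 0,\dots,0)\in\Pi_s .$$

Then, for $x_1,\dots,x_r>0$,

$$(x_1+\dots+x_r)^{-s}=\frac1{(2\pi)^{r-1}\Gamma(s)}\int_{\mathbb R^{r-1}}\prod_{h=1}^r\Gamma(z_h(t))\,x_h^{-z_h(t)}\,dt.\tag{4}$$

For $r=1$ the integral stands for the value of its integrand. To verify (4), note that the Schwartz function $u\mapsto\exp(su/r-x_he^u)$ has Fourier transform $\Gamma(s/r+\mathrm it)\,x_h^{-s/r-\mathrm it}$. The product of these $r$ functions has integral $\Gamma(s)(\sum_h x_h)^{-s}$, and the convolution theorem gives (4).

Rotating the ray of integration in Euler's integral by $\pm\pi/3$ gives

$$|\Gamma(\sigma+\mathrm it)|\le 2^\sigma\Gamma(\sigma)e^{-\pi|t|/3}\le(2/\sigma)\,e^{-|t|}\qquad(0<\sigma\le1).\tag{5}$$

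## 4 Partition functions with complex weights

We now average (1) over the grammar. Assume $\lambda<\infty$, and put

$$s_0=\frac1{72n^2\lambda^2},\qquad U(d)=3n^2|d| .$$

Since $|y(d)|\le n|d|$, every run $c$ on $y(d)$ satisfies $-\ln p(c)\le U(d)$. Lemma 1 gives

$$E\,e^{s_0U}\le2.\tag{6}$$

Let $0<s\le s_0/2$, and let $L\ge0$ be an integer. For $z\in\Pi_s\subseteq\mathbb C^j$, we define the *truncated partition function*

$$Z_{j,L}(z)=E\big[u_z\,\mu_z(y(d))\,v_z;\ \mathrm{br}(d)\le L\big].$$

By (1) and (6), this series converges absolutely and $|Z_{j,L}(z)|\le2k^k$. Only branching is truncated, so derivations of every length may contribute.

Consider families $X=(X_A)_{A\in N}$ of matrices of the same size as $\mu_z(w)$, viewed as vectors of dimension $\Delta=\mathrm{poly}(n)$. Define

$$\Psi_z(X)_A=\sum_{\pi=(A\to w_0B_1w_1\cdots B_lw_l)}p_G(\pi)\,\mu_z(w_0)X_{B_1}\mu_z(w_1)\cdots X_{B_l}\mu_z(w_l).$$

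Separating the rules with $l=0,1,2$, we write

$$\Psi_z(X)=\mathbf a_z+\mathbf K_zX+\mathbf B_z(X,X),$$

with $\mathbf K_z$ linear and $\mathbf B_z$ bilinear. Let $X^{(m)}_A=E_A[\mu_z(y(d));\ \mathrm{br}(d)=m]$, which converges absolutely by (2) and Lemma 1. Conditioning on the first rule gives

$$(\mathrm{Id}-\mathbf K_z)X^{(0)}=\mathbf a_z,\qquad(\mathrm{Id}-\mathbf K_z)X^{(m)}=\sum_{h+h'=m-1}\mathbf B_z(X^{(h)},X^{(h')})\quad(m\ge1).\tag{7}$$

**Lemma 3** *Let $\Omega$ be the set of $z\in\mathbb C^j$ with $|\mathrm{Re}\,z_h|<2$ for all $h$. There are entire functions $f,g$ with the following properties.*

*(i) On $\Pi_s$ we have $Z_{j,L}=f/g$ and $|g|\ge2^{-\mathrm{poly}(n,L)}$.*

*(ii) On $\Omega$ we have $|f|,|g|\le2^{\mathrm{poly}(n,L)}$.*

*(iii) At a point of $\Omega$ with rational real and imaginary parts, $f$ and $g$ can be approximated to $b$ bits in time polynomial in $n$, $L$, $b$ and the size of the point.*

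Proof. Let $z\in\Pi_s$. An entry of $\mathbf K_z^m$ is a sum over partial derivations $A\Rightarrow wBw'$ made of $m$ rules with one nonterminal each. Each term is the probability of the partial derivation, times an entry of $\mu_z(w)$, times an entry of $\mu_z(w')$. These partial derivations are disjoint events that imply $|d|>m$, and $|ww'|\le nm$. By (2), Lemma 1 and Markov's inequality, the entry has modulus at most

$$k^{2k}e^{sn^2m}\cdot2e^{-m/(24\lambda^2)}\le2k^{2k}e^{-m/(48\lambda^2)}.$$

So all eigenvalues of $\mathbf K_z$ have modulus at most $e^{-1/(48\lambda^2)}$. It follows that $\delta=\det(\mathrm{Id}-\mathbf K_z)$ satisfies $|\delta|\ge(96\lambda^2)^{-\Delta}$.

For arbitrary $z$, let $\mathbf D_z$ be the adjugate of $\mathrm{Id}-\mathbf K_z$, and define

$$V^{(0)}=\mathbf D_z\mathbf a_z,\qquad V^{(m)}=\mathbf D_z\sum_{h+h'=m-1}\mathbf B_z(V^{(h)},V^{(h')}).$$

On $\Pi_s$, equations (7) give $V^{(m)}=\delta^{2m+1}X^{(m)}$. Hence (i) holds with

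$$f=\sum_{m=0}^L\delta^{2(L-m)}\,u_zV_S^{(m)}v_z,\qquad g=\delta^{2L+1}.$$

On $\Omega$, the norms of $u_z,v_z,\mathbf a_z,\mathbf B_z,\mathbf D_z$ and $\delta$ are bounded by some $C=2^{\mathrm{poly}(n)}$. By induction, $\|V^{(m)}\|$ is at most $C^{4m+2}$ times the $m$-th Catalan number. This proves (ii).

Finally, $f$ and $g$ are polynomials of degree $\mathrm{poly}(n,L)$ in the entries of $u_z,v_z,\mathbf a_z,\mathbf K_z,\mathbf B_z$. The bound just proved persists, with a larger $C$, when each entry is moved by at most 1. By Cauchy's estimate, it suffices to know the entries to $b+\mathrm{poly}(n,L)$ bits. We approximate them by dyadic numbers and evaluate the recurrence exactly. The bounds on degree and modulus keep all intermediate numbers of polynomial length. This proves (iii). ∎

## 5 Integration in fixed dimension

We have to integrate a quotient whose denominator may be exponentially small, so that its poles may lie exponentially close to the real domain. The bound of Lairez, Mezzarobba and Safey El Din [12] for related integrals treats the defining polynomials as fixed. We need a bound that is also polynomial in their degrees and coefficient lengths, and we prove one here. The proof combines cylindrical decomposition [6] with valency estimates, of the kind used for analytic parametrization by Yomdin [18] and by Binyamini and Novikov [4]. Notation in this section is local, and the dimension $q$ is fixed.

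We first recall a fact about interpolation. Let $\psi$ be holomorphic and bounded by $C$ on the polydisc of radius $2^{q+1}\rho$ about the centre of a real cube of half-side $\rho$. On the cube, its Taylor polynomial of degree $m$ in each variable has error at most $q2^qC\,2^{-(q+1)(m+1)}$. Interpolation on the equidistant grid of $(m+1)^q$ points reproduces this polynomial. It has operator norm at most $2^{qm}$, because the $h$-th univariate Lagrange polynomial is bounded by $\binom mh$. So if the grid values are known within $\epsilon$, the interpolant differs from $\psi$ on the cube by at most

$$qC\,2^{-m}+2^{qm}\epsilon.\tag{8}$$

The second tool is a classical distortion estimate.

**Lemma 4** *Let $\psi$ be holomorphic and without zeros on the disc $|x-c|<\rho$. Suppose that $\psi$ is constant or takes each value at most $v$ times. Then $|\psi(x)-\psi(c)|\le|\psi(c)|/2$ for $|x-c|\le\rho/(2000v)$.*

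Proof. Assume that $\psi$ is not constant, and let $\chi$ be a holomorphic logarithm of $\psi$. The image of $\chi$ contains no disc of radius greater than $\pi v$, since such a disc contains $v+1$ points that are congruent modulo $2\pi\mathrm i$. Bloch's theorem [7, Chapter XII] states that if $\chi$ is holomorphic on a closed disc of radius $\rho'$ about $x$, then its image contains a disc of radius $\rho'|\chi'(x)|/72$. Thus $|\chi'(x)|\le144\pi v/\rho$ for $|x-c|<\rho/2$. On the smaller disc $|\chi(x)-\chi(c)|\le1/4$, and $e^{1/4}-1<1/2$. ∎

**Lemma 5** *Let $f,g\in\mathbb Q[x_1,\dots,x_q]$ be given in dense form, with $g\ge2^{-\nu}$ on $[0,1]^q$. Then $\int_{[0,1]^q}f/g$ can be approximated to $\nu$ bits in time polynomial in $\nu$ and the sizes of $f$ and $g$.*

Proof. We use induction on $q$, the case $q=0$ being a division. Put

$$\Phi(x_1)=\int_{[0,1]^{q-1}}\frac fg\,dx_2\cdots dx_q .$$

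By induction, $\Phi$ can be approximated at rational points in polynomial time. We show that polynomially many such values suffice.

*Step 1: projection.* Put $g_q=x_q(1-x_q)g$. For $j=q,\dots,2$, write $x'=(x_1,\dots,x_{j-1})$, and let $\varphi_j$ be the squarefree part of

$$\mathrm{Res}_y\big(g_j(x',y),\ g_j(x',2x_j-y)\big).$$

With $\mathrm{lc}$ denoting the leading coefficient in $x_j$, put

$$g_{j-1}=x_{j-1}(1-x_{j-1})\cdot\mathrm{lc}(g_j)\cdot\mathrm{Res}_{x_j}(\varphi_j,\partial\varphi_j/\partial x_j).$$

These polynomials are non-zero. They can be computed in polynomial time, since this involves a fixed number of resultants and greatest common divisors in a fixed number of variables [3]. Let $D$ be their largest total degree, and put $v=D^{2q}$ and $\gamma=1/(2000v)$.

Where $g_{j-1}(x')\ne0$, the polynomial $\varphi_j(x',\cdot)$ has constant degree and simple roots. We call these roots the *nodes* over $x'$. They are exactly the numbers $(\alpha+\alpha')/2$, where $\alpha$ and $\alpha'$ are roots of $g_j(x',\cdot)$, possibly equal. So the nodes include $0$, $1$ and all roots of $g_j(x',\cdot)$. For real $x'$ they also include the real parts of these roots.

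*Step 2: substitution.* Let $x_1\in(0,1)$ with $g_1(x_1)\ne0$. A *label* consists of integers $h_j\in\{1,\dots,D\}$ and reals $u_j\in(0,1)$, for $2\le j\le q$. It determines $x_2,\dots,x_q$ successively. List the nodes over $x'$ that lie in $[0,1]$ in increasing order, let $a_j<a'_j$ be the $h_j$-th consecutive pair, and set

$$x_j=(1-u_j)a_j+u_ja'_j .$$

If there is no such pair, the label is *inadmissible*. Otherwise $x_j$ is not a node, so $g_j(x',x_j)\ne0$ and the process continues. Affine substitutions in the iterated integral give

$$\Phi(x_1)=\sum_{h_2,\dots,h_q}\int_{(0,1)^{q-1}}\frac{f(x_1,\dots,x_q)}{g(x_1,\dots,x_q)}\prod_{j=2}^q(a'_j-a_j)\,du,\tag{9}$$

where inadmissible labels contribute 0.

*Step 3: continuation.* Let $c\in(0,1)$, and suppose that $g_1$ has no zero in the open complex disc of radius $\rho$ about $c$. Since $g_1(0)=g_1(1)=0$, we have $\rho\le1/2$. Let $\mathcal D_j$ be the open disc of radius $\gamma^{j-1}\rho$ about $c$. We claim that $\Phi$ extends holomorphically to $\mathcal D_{q+1}$, with modulus at most $2^{\mathrm{poly}}$.

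Fix a label. We prove the following two statements by induction on $j$; for $j=1$ they hold by assumption.

- Admissibility up to level $j$ is the same for all real $x_1\in\mathcal D_j$.
- In the admissible case, all $a_l,a'_l,x_l$ with $l\le j$ extend holomorphically in $x_1$ to $\mathcal D_j$, and $g_l(x_1,\dots,x_l)$ has no zero there.

Assume these statements for $j-1$, with the label admissible so far. On $\mathcal D_{j-1}$, the nodes over $x'$ are holomorphic functions of $x_1$ that never meet. For real $x_1$, complex conjugation permutes them, and by continuity the permutation is constant. So the same nodes are real along the whole diameter, in the same order. As 0 and 1 are constant nodes, admissibility is constant, and $a_j,a'_j,x_j$ extend holomorphically.

Let $\psi$ be the difference of two distinct nodes over $x'$. It has no zero on $\mathcal D_{j-1}$. To bound its valency, take as unknowns $x_1$, the two nodes, and the $a_l,a'_l$ with $2\le l<j$. With the label fixed, each $x_l$ is linear in these unknowns. Each unknown other than $x_1$ is a root of the polynomial $\varphi_l$ of its level. This gives at most $2q-2$ equations of degree at most $D$.

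All these roots are simple, so the Jacobian with respect to the unknowns other than $x_1$ is triangular and invertible. Near each point of the curve traced out by our holomorphic functions, the solution set is therefore that curve. If $\psi$ is not constant, each solution of $\psi(x_1)=\zeta$ thus gives an isolated solution of the system extended by this equation. By Bézout's inequality there are at most $v$ of them. Lemma 4 now gives

$$|\psi(x_1)-\psi(c)|\le|\psi(c)|/2\qquad(x_1\in\mathcal D_j).\tag{10}$$

This holds trivially for the difference of a node with itself.

The roots of $g_j(x',\cdot)$ vary continuously and are always nodes. Since nodes never meet, the same nodes are roots throughout $\mathcal D_{j-1}$. Let $\alpha$ be one of them, and write

$$x_j-\alpha=(1-u_j)(a_j-\alpha)+u_j(a'_j-\alpha).$$

Let $\omega>0$ be the value of $(1-u_j)|a_j-\alpha|+u_j|a'_j-\alpha|$ at $x_1=c$. At that point $\mathrm{Re}\,\alpha$ is a node, so it does not lie strictly between $a_j$ and $a'_j$. Hence $a_j-\alpha$ and $a'_j-\alpha$ lie in a common closed quadrant, and $|x_j-\alpha|\ge\omega/\sqrt2$ at $c$. By (10), $x_j-\alpha$ moves by at most $\omega/2$ on $\mathcal D_j$, so it does not vanish. Thus $g_j(x_1,\dots,x_j)\ne0$ on $\mathcal D_j$, which completes the induction.

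For an admissible label, the function $g(x_1,\dots,x_q)$ of $x_1$ has no zero on $\mathcal D_q$, and the same valency bound applies to it. By Lemma 4, its modulus is at least $2^{-\nu-1}$ on $\mathcal D_{q+1}$. By (10), and because 0 is a node, all of $|a_j|$, $|a'_j|$, $|a'_j-a_j|$ and $|x_j|$ are at most $3/2$ there. So the integrand of (9) is holomorphic on $\mathcal D_{q+1}$ and bounded by $2^{\mathrm{poly}}$, uniformly in the label. Its Taylor coefficients at $c$ are measurable in $u$, being limits of difference quotients of semialgebraic functions. Integrating the Taylor series term by term proves the claim.

*Step 4: quadrature.* On $[0,1]$ we have $|\Phi|\le C$ for an explicit power of two $C=2^{\mathrm{poly}}$. Put $\eta=2^{-\nu}/(8DC)$. Approximate all complex roots of $g_1$ within $\eta$, which takes polynomial time [15], and let $\Xi$ be the set of real parts of the approximations. Discard the points of $[0,1]$ at distance less than $2\eta$ from $\Xi$. This changes the integral of $\Phi$ by at most $2^{-\nu-1}$.

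A remaining point $c$ has distance at least $\mathrm{dist}(c,\Xi)/2$ from every root of $g_1$. Divide the remaining set into intervals such that an interval with midpoint $c$ has half-length at most $\gamma^q\,\mathrm{dist}(c,\Xi)/8$. Cutting first where the distance to $\Xi$ doubles, and then uniformly, produces $O(D\gamma^{-q}\log(1/\eta))$ intervals. By Step 3, the one-dimensional case of (8) applies to $\Phi$ on each of them. Polynomially many values of $\Phi$, each to polynomially many bits, therefore give interpolants with error at most $2^{-\nu-1}$. We integrate these exactly. ∎

We use this result in the following form.

**Lemma 6** *Let $\nu$ be a positive integer. Let $f,g$ be holomorphic and bounded by $2^\nu$ on the polydiscs of radius $1/\nu$ about the points of $[-\nu,\nu]^q$, with $|g|\ge2^{-\nu}$ on this cube. Suppose that $f$ and $g$ can be approximated at rational points of the cube in time polynomial in $\nu$, the number of bits and the size of the point. Then $\int_{[-\nu,\nu]^q}f/g$ can be approximated to $\nu$ bits in time polynomial in $\nu$.*

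Proof. Divide the cube into polynomially many cubes of half-side $2^{-q-1}/\nu$. On each of them, use (8) to approximate $f$ and $g$ within $\epsilon\le2^{-\nu-1}$ by polynomials over $\mathbb Q(\mathrm i)$. The quotient changes by at most $2^{3\nu+2}\epsilon$, so some $\epsilon=2^{-O(\nu)}$ suffices. Multiply numerator and denominator by the conjugate of the denominator, which makes the denominator real and at least $2^{-2\nu-2}$. Rescale, and apply Lemma 5 to the real and imaginary parts. ∎

## 6 Pseudo-distances under bounded ambiguity

If $L(\mathcal G)\subseteq L(\mathcal M)$ and $\lambda<\infty$, then both the cross-entropy and $H_d(p_G)$ are finite. If moreover $\mathcal G$ is non-ambiguous, then, as in [14],

$$KL(p_G\|p_M)=H(p_G\|p_M)-H_d(p_G).\tag{11}$$

We first show that the remaining cases require no approximation.

**Lemma 7** *Let $\mathcal G$ be non-ambiguous. Then $KL(p_G\|p_M)$ is finite if and only if $L(\mathcal G)\subseteq L(\mathcal M)$ and $\lambda<\infty$.*

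Proof. Sufficiency follows from (11), and inclusion is clearly necessary. Suppose that inclusion holds and $\lambda=\infty$. Since all nonterminals are reachable, $E|d|=\infty$.

By non-ambiguity, no nonterminal derives itself in one or more steps. Hence subtrees with empty yield have height at most $|N|$, and thus bounded size. The other nonterminal nodes of a derivation tree for $w$ cover at most $2|w|$ distinct spans, each shared by at most $|N|$ nodes. So $|d|\le C(|y(d)|+1)$ for a constant $C$ depending on $\mathcal G$, and $E|y(d)|=\infty$.

The PFA is a finite absorbing Markov chain, so $\sum_wp_M(w)e^{\theta|w|}<\infty$ for some $\theta>0$. The inequality $x\ln x\ge xt-e^t$, with $x=p_G(w)/p_M(w)$ and $t=\theta|w|$, gives

$$p_G(w)\ln\frac{p_G(w)}{p_M(w)}\ge\theta|w|\,p_G(w)-p_M(w)e^{\theta|w|}.$$

Summing over $w$ shows that the divergence is infinite. ∎

We now combine Sections 3 to 5. The next two lemmas allow $\mathcal G$ to be ambiguous.

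**Lemma 8** *Let $\mathcal M$ be $k$-ambiguous, and assume $L(\mathcal G)\subseteq L(\mathcal M)$ and $\lambda<\infty$. Then $H(p_G\|p_M)$ can be approximated to $b$ bits in time polynomial in $n$, $b$ and $\mathrm{br}(\mathcal G)$.*

Proof. Put $Y=-\ln p_M(y(d))$. Then $0\le Y\le U$ and $H(p_G\|p_M)=EY/\ln2$, so it suffices to approximate $EY$. Choose

$$s=2^{-b-4}s_0^2,\qquad L=48\beta^2\big(b+4+\lceil\log(1/s)\rceil\big),$$

and let $\Theta=E[e^{sY};\ \mathrm{br}(d)\le L]$. Both $\log(1/s)$ and $L$ are polynomial in $n,b,\beta$. Expanding the exponential and using (6), we get

$$0\le Ee^{sY}-1-s\,EY\le(s/s_0)^2\,Ee^{s_0Y}\le2(s/s_0)^2 .$$

The Cauchy-Schwarz inequality, (6) and Lemma 1 give

$$0\le Ee^{sY}-\Theta\le\big(Ee^{2sY}\cdot\Pr[\mathrm{br}(d)>L]\big)^{1/2}\le2e^{-L/(48\beta^2)}.$$

Together these imply $|(\Theta-1)/s-EY|\le2^{-b-2}$. It remains to approximate $\Theta$ to polynomially many bits.

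By (3), (4) and (1),

$$\Theta=\sum_{1\le r\le j\le k}\frac{(-1)^{j-r}}{r!\,(j-r)!\,(2\pi)^{r-1}\,\Gamma(s)}\int_{\mathbb R^{r-1}}Z_{j,L}(z(t))\prod_{h=1}^r\Gamma(z_h(t))\,dt.\tag{12}$$

The exchange of expectation and integral is justified by (5) and (6). The same bounds show that each integrand has modulus at most

$$2k^k(2k/s)^k\,e^{-|t_1|-\dots-|t_{r-1}|}.$$

The coefficients in (12) have modulus at most 1. Restricting the integrals to $[-\nu,\nu]^{r-1}$ thus changes $\Theta$ by $O(s^{-k}e^{-\nu})$.

With $f$ and $g$ from Lemma 3, each integrand is the quotient of

$$f(z(t))\prod_{h=1}^r\Gamma(1+z_h(t))\qquad\text{by}\qquad g(z(t))\prod_{h=1}^rz_h(t).$$

We check the hypotheses of Lemma 6, taking for $\nu\ge2k$ a sufficiently large polynomial in $n,b,\beta$.

- If all coordinates of $t$ are within $1/\nu$ of the real axis, then $z(t)\in\Omega$ and $\mathrm{Re}(1+z_h)\in[1/2,2]$, so $|\Gamma(1+z_h)|\le2$. By Lemma 3(ii), both functions are holomorphic and bounded by $2^\nu$ on the required polydiscs.
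- For real $t$ we have $|z_h|\ge s/k$ for $h\le r$. Lemma 3(i) then gives the lower bound on the denominator.
- Both functions can be evaluated in polynomial time by Lemma 3(iii). The gamma factors are obtained by truncating Euler's integral and expanding its exponential.

So every integral in (12) can be approximated to the required precision within the stated time. ∎

For $k=1$ the dependence on branching disappears. For deterministic automata this is essentially a consequence of [10] and [14]. The convergence argument below is the cone vector argument of [9]. Non-ambiguity of $\mathcal M$ supplies the bound on the inverse that this argument needs.

**Lemma 9** *Under the assumptions of Lemma 8 with $k=1$, the cross-entropy can be approximated to $b$ bits in time polynomial in $n$ and $b$.*

Proof. Take $j=1$. We omit the subscript $z$ at $z=0$, and write a dot for the derivative in $z$ at 0. The entries of $\mu(w)$ are 0 or 1. The family $X_A=E_A\,\mu(y(d))$ therefore has entries in $[0,1]$, and it satisfies $X=\Psi(X)$.

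Let $J(x)$ be the Jacobian of $\Psi$ at $x$. Consider the entry of $\sum_mJ(X)^m$ in row $(A,q,q')$ and column $(B,r,r')$. By independence of subtrees, it is the expectation under $E_A$ of the sum of $\mu(w)_{qr}\,\mu(w')_{r'q'}$ over the nodes labelled $B$. Here $w$ and $w'$ are the yields to the left and to the right of the node. So this entry is at most $\lambda$.

By monotonicity, $(\mathrm{Id}-J(x))^{-1}$ exists and has entries in $[0,\lambda]$ whenever $0\le x\le X$. The vector $\xi=(\mathrm{Id}-J(X))^{-1}\mathbf 1$ satisfies $\mathbf 1\le\xi\le\Delta\lambda\mathbf 1$ and $J(X)\xi\le\xi$.

Let $0\le x\le X$, and let $x^+=x+(\mathrm{Id}-J(x))^{-1}(\Psi(x)-x)$ be its Newton iterate. Since $\Psi$ is quadratic,

$$X-x^+=\tfrac12(\mathrm{Id}-J(x))^{-1}\big(J(X)-J(x)\big)(X-x).$$

We have $(J(X)-J(x))\xi\le(\mathrm{Id}-J(x))\xi$. So $X-x\le\epsilon\xi$ implies $0\le X-x^+\le\epsilon\xi/2$. After each step, round the entries down to multiples of $2^{-h}$ and replace negative entries by 0. This preserves $0\le x\le X$ and adds at most $2^{-h}\xi$ to the error. Starting from $x=0$ and $\epsilon=1$, we reach $X-x\le3\cdot2^{-h}\xi$ after $h$ steps, each of which takes time polynomial in $n$ and $h$.

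Now let $\dot X_A=E_A\,\dot\mu(y(d))$. This is finite, because the entries of $\dot\mu(y(d))$ lie in $[0,n^2|d|]$. The product rule, applied at the first rule of $d$, gives $\dot X=J(X)\dot X+\dot\Psi(X)$. Differentiating (1) gives

$$H(p_G\|p_M)\ln2=\dot u\,X_S\,v+u\,\dot X_S\,v+u\,X_S\,\dot v .$$

We evaluate this with $x$ in place of $X$, and $(\mathrm{Id}-J(x))^{-1}\dot\Psi(x)$ in place of $\dot X$. In the maximum norm, the two inverses differ by at most $(\Delta\lambda)^2\|J(X)-J(x)\|$. The maps $J$ and $\dot\Psi$ have degree at most 2 and coefficients bounded by $2^{\mathrm{poly}(n)}$. So it suffices to take $h=b+\mathrm{poly}(n)$ and to approximate the logarithms to that many bits. ∎

This brings us to the main result.

**Theorem 10** *Fix $k\ge1$. Let $\mathcal G$ be a non-ambiguous PCFG and let $\mathcal M$ be a $k$-ambiguous PFA, both proper and consistent, of total size $n$. Whether $KL(p_G\|p_M)$ is finite can be decided in time polynomial in $n$. If it is finite, it can be approximated to $b$ bits in time polynomial in $n$, $b$ and $\mathrm{br}(\mathcal G)$. The time is polynomial in $n$ and $b$ alone if $\mathcal G$ is linear, and also if $k=1$.*

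Proof. Finiteness is decided by Lemma 7, using Lemma 2 and the test for $\lambda<\infty$ from Section 2. In the finite case we use (11). The derivational entropy is approximated as in Section 2, and the cross-entropy by Lemma 8, or by Lemma 9 if $k=1$. For linear grammars, $\mathrm{br}(\mathcal G)=0$. ∎

When both models are automata, both may be ambiguous.

**Corollary 11** *Fix $k\ge1$. The entropy of a $k$-ambiguous PFA, and the KL and Jensen-Shannon divergences between two $k$-ambiguous PFAs, can be approximated to $b$ bits in time polynomial in the input size and $b$. An infinite KL divergence is detected within the same time.*

Proof. A PFA is a right-linear PCFG with $\mathrm{br}(\mathcal G)=0$ and $\lambda<\infty$. Lemmas 2 and 8 therefore give the cross-entropy $H(p\|p')$ of two such automata. The entropy is $H(p)=H(p\|p)$, and the KL divergence is $H(p\|p')-H(p)$. The Jensen-Shannon divergence is $H((p+p')/2)-(H(p)+H(p'))/2$, and the mixture is given by a $2k$-ambiguous PFA. ∎

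We end this section by showing that neither restriction on the grammar in Theorem 10 can be removed, unless $\mathrm{FP}=\#\mathrm{P}$. The first reduction scales a smooth threshold until it counts, as is done for the logistic function in [17]. The second uses a union of two non-ambiguous linear languages, which is also a source of hardness in [2]. Hardness is under polynomial time Turing reductions.

**Theorem 12** *(i) There is a fixed 2-ambiguous PFA for which it is #P-hard to approximate $KL(p_G\|p_M)$ within additive error 1, given a non-recursive, non-ambiguous PCFG.*

*(ii) There is a fixed deterministic PFA for which it is #P-hard to approximate $KL(p_G\|p_M)$ to $b$ bits, given $b$ in unary and a non-recursive linear PCFG with at most two derivations per string.*

Proof. (i) The automaton has two states, each initial with probability $1/2$ and final with probability $1/8$. All transitions are loops. In the first state, the symbols $a,b,0,1$ have probabilities $1/2,1/4,1/16,1/16$. In the second state, the probabilities of $a$ and $b$ are exchanged.

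We reduce from counting the solutions of subset sum, which is #P-complete. Let $c_1,\dots,c_m$ and $t$ be positive integers in binary, and put $K=2^{m+5}$. The grammar chooses independent uniform bits $x_1,\dots,x_m$ and generates

$$x_1\,a^{Kc_1x_1}\cdots x_m\,a^{Kc_mx_m}\,b^{Kt}.$$

Repeated doubling gives a non-recursive, non-ambiguous grammar of polynomial size. Put $Y=\sum_hc_hx_h$. The generated string $w$ has

$$p_M(w)=2^{-4m-4-2K(Y+t)}\big(2^{KY}+2^{Kt}\big).$$

The entropy of the grammar is $m$. With $\phi(t)=E\max(Y,t)$, we therefore have

$$KL(p_G\|p_M)=3m+4+2K(EY+t)-K\phi(t)-\epsilon,\qquad 0<\epsilon\le1 .$$

An approximation within 1 determines $\phi(t)$ within $2/K$. Since $Y$ is an integer,

$$\phi(t+1)-2\phi(t)+\phi(t-1)=\Pr[Y=t].$$

Three queries give this probability within $8/K=2^{-m-2}$, and hence give the number of solutions.

(ii) The automaton has one state, in which $0$, $1$ and stopping each have probability $1/3$. Take a 3-CNF formula with $m$ clauses and $r$ variables. Consider the strings

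$$x_1\cdots x_m\,y_m^R\cdots y_1^R\qquad(x_h,y_h\in\{0,1\}^r),$$

where the superscript denotes reversal. Let $L_1$ consist of those in which, for all $h$, $y_h=x_h$ and $x_h$ satisfies clause $h$. Let $L_2$ consist of those in which $y_h=x_{h+1}$ for all $h<m$. Then $|L_1\cap L_2|$ is the number of satisfying assignments.

Each $L_i$ has a non-recursive, non-ambiguous linear grammar of polynomial size, which generates strings from the outside inwards. Its nonterminals record the position and, for $L_1$, whether the current clause is already satisfied. Give each rule a probability proportional to the number of strings derived from its right-hand side. This makes the distribution on $L_i$ uniform.

Let $\mathcal G$ choose between the two grammars with equal probability, and put $p_i=1/(2|L_i|)$. All strings have length $2mr$, so

$$KL(p_G\|p_M)=(2mr+1)\log3-H_d(p_G)+\omega\,|L_1\cap L_2|,$$

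where

$$\omega=p_1\log\frac{p_1+p_2}{p_1}+p_2\log\frac{p_1+p_2}{p_2}\ \ge\ \min(p_1,p_2)\ \ge\ 2^{-2mr-1}.$$

Both $\omega$ and $H_d(p_G)$ can be approximated in polynomial time. So $O(mr)$ bits of the divergence determine $|L_1\cap L_2|$. ∎

## 7 Discussion

For non-ambiguous grammars and automata of fixed ambiguity, the KL divergence can be approximated in polynomial time as soon as the grammar is linear or the automaton is non-ambiguous. When neither holds, the problem is #P-hard in general, but remains tractable if the expected number of branchings is polynomially bounded. In particular, the results cover every interpolation of a fixed number of deterministic automata, whatever their sizes.

The degree of our polynomial bound grows rapidly with $k$, because of the projections in Lemma 5, and we make no claim of practical efficiency. We have not determined the best possible dependence on $k$. Our guarantees are also additive, and we leave open whether very small divergences can be approximated with a given relative error in polynomial time.
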